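# Robust Matrix Completion for Every Semialgebraic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust completion of an $n\times n$ matrix with entries $f(x_i,y_j)$, where $f$ is any fixed semialgebraic function and the latent points $x_i,y_j$ are arbitrary. Examples include matrices of fixed rank, distance matrices, tropical products, camera projections and outputs of a ReLU network of fixed size. Our algorithm reads $O(n)$ entries, placed at random or on any good expander. In nearly linear time it finds latent points that fit almost as many of these entries as possible, to any requested number of bits. The sample size does not depend on the accuracy, and no incoherence, conditioning or smoothness is assumed.

From $O(n\log n)$ random entries we recover the whole matrix exactly in polynomial time, essentially up to its unique decoding radius. For a fixed-rank matrix in general position, this takes nearly linear time and tolerates corruption of a $1/4-\epsilon$ fraction of every row and column. The constant $1/4$ is optimal. The constants in our sample and time bounds grow rapidly with the latent dimension.

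## 1 Introduction

Robust matrix completion (RMC) asks for a structured matrix, given a few of its entries of which some are wrong. We consider it for general latent structure:

$$\text{RMC:}\qquad\text{find } L^*=\big(f(x_i^*,y_j^*)\big)_{i,j\in[n]}\quad\text{from}\quad \Omega\ \text{ and }\ (L^*_{ij}+S^*_{ij})_{(i,j)\in\Omega}.$$

Here $\Omega$ is the set of observed positions, $S^*$ holds the corruptions, and $x_i^*,y_j^*\in\mathbb R^k$ are unknown. The model $f$ is *semialgebraic*: its graph is a Boolean combination of finitely many polynomial inequalities.

The choice $f=\langle x,y\rangle$ gives matrices of rank at most $k$. Other choices are $\max(0,\langle x,y\rangle)$, $\operatorname{sign}\langle x,y\rangle$, $\min_a(x_a+y_a)$ and $\|x-y\|$. Entries may also be vectors, such as the image of a point $y$ in a camera $x$.

Existing guarantees for exact recovery mostly concern incoherent matrices of low rank [CR09, CJSC13, YPCC16]. Cherapanamjeri, Gupta and Jain [CGJ16] recover a $\mu$-incoherent matrix of rank $r$ from $\widetilde O(\mu^4r^2n)$ entries when a $c/(\mu^2r)$ fraction of each row and column is corrupted. Their sample size grows with the target accuracy. Their corruption level is optimal for the worst incoherent matrix, but most matrices remain identifiable under far more corruption.

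This leads to the following question:

*Can a matrix be recovered exactly and efficiently from nearly linearly many entries, under as much corruption as that matrix permits, with neither incoherence nor low rank?*

We show that it can, for every fixed semialgebraic model, up to arbitrarily small slack. The result comes from an optimization theorem: on a good expander, the nonconvex problem of fitting as many observations as possible can be solved almost optimally for every input. Some condition on $\Omega$ is needed, since low-rank completion is hard for arbitrary patterns [HMRW14].

**Matrix completion.** Without corruptions, nuclear norm minimization attains the optimal sample size $O(\mu^2rn\log n)$ for incoherent matrices [Har26, YCT+26]. The latter paper also proves uniqueness under a weaker algebraic condition. Kelner et al. [KLL+23] complete 99% of the rows and columns of an arbitrary low-rank matrix. They do not allow gross corruptions, and their sample size depends on the accuracy.

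**Nonlinear models.** For Lipschitz $f$, spectral and nearest-neighbor estimators have error that decays polynomially in the number of samples per row [Cha15, BCLS17]. We know of no earlier efficient method that reaches arbitrary accuracy from $O(n)$ entries for a general class of nonlinear models, even without corruptions.

**Constraint satisfaction.** Binary constraint problems over a finite alphabet have approximation schemes on dense graphs [AKK99, FK99] and on expanders [BRS11, JST21]. The required expansion depends on the alphabet size, so discretizing the latent points would require a degree exponential in the number of bits. The closest result over the reals is the approximation scheme of Cohen-Addad et al. [CFG+24] for $\ell_0$ low-rank approximation. Its guarantee is multiplicative, whereas ours is additive, but it reads the whole matrix.

Our contributions are:

**(a) Fitting.** We give a nearly linear time approximation scheme for all semialgebraic binary constraint problems on expanders (Theorem 1).

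**(b) RMC.** For every model, $O(n)$ entries with an $\eta$ fraction of corruptions yield all but a $2\eta+\epsilon$ fraction of $L^*$ to arbitrary accuracy (Corollary 1). From $O(n\log n)$ entries we obtain exact recovery, essentially up to half the distance of $L^*$ (Theorem 2).

**(c) Low rank and robust PCA.** For fixed rank and general position, we raise the tolerated corruption from $c/(\mu^2r)$ to $1/4-\epsilon$ and remove incoherence (Corollary 2).

Our constants are at least exponential in $k$. We therefore do not improve the results above when the rank grows with $n$.

**Notations.** A *line* is a row or a column, viewed as a set of positions. We write $M=L^*+S^*$ and $d=|\Omega|/n$. The set of all matrices $(f(x_i,y_j))$ is $\mathcal M_f$. A rational is *$B$-bit* if its numerator and denominator have absolute value at most $2^B$. Constants may depend on the model and on $\epsilon,\gamma$, but not on $n$, $B$ or the data. *Nearly linear time* means $O(|\Omega|(B\log n)^C)$ bit operations. *With high probability* (w.h.p.) means with probability $1-O(1/n)$. Latent points are returned as real algebraic numbers.

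**Paper organization.** Section 2 gives the algorithm. Section 3 states the results and outlines the main proof. Complete proofs are in the Appendix.

## 2 Algorithm

We solve a more general fitting problem. Let $\Phi\subseteq\mathbb R^k\times\mathbb R^k\times\mathbb R^D$ be semialgebraic, for instance the graph of $f$. A pair $(x,y)$ *fits* a value $w$ if $(x,y,w)\in\Phi$. It *$\delta$-fits* $w$ if it fits some $w'$ with $\|w-w'\|_\infty\le\delta$.

For $S\subseteq\Omega$ and $\eta\in[0,1]$, put

$$\operatorname{loss}_\eta(S)=\frac1{2n}\sum_{\text{lines }v}\Big(\frac{|S\cap v|}{d}-\eta\Big)_+ .$$

Thus $\operatorname{loss}_0(S)=|S|/|\Omega|$, while a positive $\eta$ excuses $\eta d$ errors in each line. We will often use

$$\operatorname{loss}_\eta(S')\le\operatorname{loss}_\eta(S)+|S'\setminus S|/|\Omega|.\tag{1}$$

The benchmark is

$$\mathrm{OPT}_\eta=\min_{x,y}\ \operatorname{loss}_\eta\{(i,j)\in\Omega:\ (x_i,y_j)\text{ does not fit }M_{ij}\}.$$

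The algorithm works with regions of latent points. A *cell system* $\mathcal C$ assigns a set $X_i\subseteq\mathbb R^k$ to each row and a set $Y_j\subseteq\mathbb R^k$ to each column. Set $H=2^B$ and $\delta=2^{-B-1}$. At a position $(i,j)$, a value $w\in[-H,H]^D$ is

- *missed* if no pair in $X_i\times Y_j$ fits it;
- *ambiguous* if some pair in $X_i\times Y_j$ fits it and some pair does not $2\delta$-fit it.

If $M_{ij}$ is neither missed nor ambiguous, then any points chosen from the two cells $2\delta$-fit it. So we want cells with few misses and little ambiguity.

To find them, we keep a distribution $\pi_{ij}$ over values at every position, observed or not. For a Boolean function $g(x,y,w)$, define

$$\operatorname{cross}_\pi(\mathcal C)=\Pr\big[g(\cdot,\cdot,w)\text{ is not constant on }X_i\times Y_j\big],$$

where $i,j$ are independent and uniform, and $w\sim\pi_{ij}$. In Algorithm 1, $g$ indicates that $(x,y)$ $\delta$-fits $w$. Each round finds cells with few misses and small crossing probability. It then moves each $\pi_{ij}$ toward the values that are still ambiguous, which forces later cells to resolve them.

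**Algorithm 1: Refine$(\Omega,M,\eta,\epsilon,B)$**

1. Set $\zeta=\epsilon/2^{D+3}$, $\Gamma=\delta\mathbb Z\cap[-H,H]$, $K=\lceil\zeta^{-1}\log_2|\Gamma|\rceil$ and $T=K^D$.
2. For $t=1,\dots,T$:
   - Define $\pi^t_{ij}$ from the sets $A^1_{ij},\dots,A^{t-1}_{ij}$ by multiplicative weights (Lemma 5).
   - Run Algorithm 2 independently $O(\log(nT))$ times, with $\pi=\pi^t$ and the predicate "missed".
   - Estimate the crossing probability of each returned system to within $\zeta$, by sampling. Discard systems whose estimate exceeds $2\zeta$.
   - Let $\mathcal C^t$ be the remaining system whose missed observations have the least $\operatorname{loss}_\eta$. Let $A^t_{ij}$ be its set of ambiguous values at $(i,j)$.
   - Choose points $(x^t,y^t)$ from its cells, using $0$ for an empty cell.
3. Return the $(x^t,y^t)$ for which the observations that are not $2\delta$-fitted have the least $\operatorname{loss}_\eta$.

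The objects $\pi^t_{ij}$ and $A^t_{ij}$ are computed from the stored cells only when needed.

The subroutine uses the cells of Lemma 1. Each line chooses among a constant number of cells, indexed by *letters*. All these cells depend on one shared parameter $\xi$ of constant dimension.

**Algorithm 2: Cells$(\pi,g,P)$**

1. Draw a constant number of seed rows and seed columns, and values from $\pi$ along them, as in Lemma 1.
2. Draw a constant number of observed entries and of triples $(i,j,w)$. Consider the outcomes, for all pairs of letters, of the predicate $P$ on these entries and of crossing on these triples. Compute one $\xi$ for each realizable pattern of outcomes.
3. Draw a probe set $\Omega'$ at rate $C\log n/n$, with a value from $\pi_{ij}$ at each of its positions.
4. For each computed $\xi$, list letter assignments by applying Lemma 3 to $P$ on $\Omega$ and to crossing on $\Omega'$. Return the resulting cell systems.

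Seed and probe values are generated by the algorithm. No entry of $M$ outside $\Omega$ is read.

## 3 Analysis

**Assumption 1 (Model).** The relation $\Phi$, or the function $f:\mathbb R^k\times\mathbb R^k\to\mathbb R^D$, is semialgebraic, defined over $\mathbb Q$, and fixed. The observed values are $B$-bit.

**Assumption 2 (Sampling).** The indicator matrix $\mathbf 1_\Omega$ satisfies $\|\mathbf 1_\Omega/d-\mathbf 1\mathbf 1^\top/n\|_2\le\lambda$ for a sufficiently small constant $\lambda>0$.

Assumption 2 holds for explicit expanders of constant degree. It also holds w.h.p. for random sampling at rate $C/n$, after discarding the small fraction of samples that lie in lines of more than twice the average degree [FO05, KMO10]. At rate $C\log n/n$, nothing needs to be discarded.

**Theorem 1.** *Fix $\epsilon>0$. Under Assumptions 1 and 2, for arbitrary observed values and any $B$-bit $\eta\in[0,1]$, Algorithm 1 runs in nearly linear time and w.h.p. returns points with*

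$$\operatorname{loss}_\eta\{(i,j)\in\Omega:\ (x_i,y_j)\text{ does not }2^{-B}\text{-fit }M_{ij}\}\le\mathrm{OPT}_\eta+\epsilon .$$

Since $\lambda$ does not depend on $B$, the same $O(n)$ positions serve every accuracy. The value $M_{ij}$ may list the coefficients of a constraint on $(x_i,y_j)$. Thus the theorem covers all binary constraint problems of bounded semialgebraic complexity.

**Corollary 1 (Recovery of most entries).** *Under Assumptions 1 and 2, let $L^*\in\mathcal M_f$, and let $\sigma\ge0$ be a given $B$-bit number. Suppose $\|M_{ij}-L^*_{ij}\|_\infty\le\sigma$ on all but an $\eta$ fraction of $\Omega$. In nearly linear time one can find $\widehat L\in\mathcal M_f$ such that w.h.p.*

$$\|\widehat L_{ij}-L^*_{ij}\|_\infty\le2\sigma+2^{1-B}$$

*at all but $(2\eta+\epsilon)n^2$ positions.*

Both $L^*$ and the corruptions may be chosen after $\Omega$. An error fraction of about $\eta$ is unavoidable, because the adversary can replace whole rows. The model may also contain unknown parameters, such as network weights: append them to $x$.

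Exact recovery requires $L^*$ to be separated from the other matrices of the model.

**Assumption 3 (Distance $\rho$ with margin $\gamma$).** The matrix $L^*\in\mathcal M_f$ has $B$-bit entries. Take any $L'\in\mathcal M_f$ and delete at most $\gamma n$ lines. If $L'$ differs from $L^*$ in at most $\rho n$ entries of each line of the remaining submatrix, then $L'=L^*$ on that submatrix.

**Theorem 2.** *Fix $\epsilon,\gamma>0$, and let Assumptions 1 and 3 hold with a known $\rho\ge2\epsilon$.*

*(a) Under Assumption 2, suppose at most $(\rho/2-\epsilon)d$ observations in each line are corrupted. A nearly linear time algorithm w.h.p. recovers $L^*$ exactly outside at most $\gamma n$ lines.*

*(b) Suppose $M$ is fixed, with at most $(\rho/2-\epsilon)n$ corruptions in each line, and each entry is observed independently with probability $C\log n/n$. An algorithm running in time polynomial in $n$ and $B$ w.h.p. recovers all of $L^*$.*

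The factor $1/2$ cannot be increased. Suppose $L'\ne L^*$ differs from $L^*$ in at most $\rho n$ entries per line. Split the differing entries into two sets, balanced in every line, by alternating along Euler tours. This gives an $M$ within $\lceil\rho n/2\rceil$ entries per line of both matrices. Apart from the slacks $\epsilon$ and $\gamma$, Theorem 2 therefore reaches the unique decoding radius of each individual matrix.

**Result for low-rank matrices.** A matrix of rank $r$ is in *general position* if all its $r\times r$ minors are nonzero. As in [CGJ16], it is *$\mu$-incoherent* if the rows of its two singular vector matrices have norm at most $\mu\sqrt{r/n}$.

**Corollary 2.** *Fix $r$ and take $f=\langle x,y\rangle$ on $\mathbb R^r$. Then Theorem 2(b) holds with running time $O(n(B\log n)^C)$. For a $B$-bit matrix $L^*$ of rank $r$, it tolerates the following fractions of corruptions in every line:*

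*(i) $1/4-\epsilon$, if $L^*$ is in general position;*

*(ii) $1/(4\mu^2r)-\epsilon$, if $L^*$ is $\mu$-incoherent.*

The constant in (i) is optimal for every such matrix. Negating half the rows and half the columns preserves general position and changes at most $\lceil n/2\rceil$ entries per line. The order $n\log n$ is needed to observe every line. By subsampling a fully observed matrix, Corollary 2 also solves robust PCA in time nearly linear in $n$.

**Table 1: Comparison with other completion guarantees.**

| | Matrices | Samples | Corruptions | Recovered |
|---|---|---|---|---|
| [CGJ16] | incoherent, rank $r$ | $\widetilde O(\mu^4r^2n)$, grows with accuracy | $c/(\mu^2r)$ per line | all entries |
| [Har26, YCT+26] | incoherent, rank $r$ | $O(\mu^2rn\log n)$ | none | all entries |
| [KLL+23] | rank $r$ | $\widetilde O(rn^{1+o(1)})$, grows with accuracy | none | 99% of lines |
| Corollary 1 | all of $\mathcal M_f$ | $O_{f,\epsilon}(n)$ | $\eta$ in total | a $1-2\eta-\epsilon$ fraction |
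| Theorem 2(b) | distance $\rho$ | $O_{f,\epsilon,\gamma}(n\log n)$ | $\rho/2-\epsilon$ per line | all entries |

### 3.1 Proof Outline for Theorem 1

Fix an optimal solution and distributions $\pi$. A constant number of random constraints determines a cell around each optimal point that few other constraints cross (Lemma 1). Each line thus has a constant number of candidate cells, however small these cells are.

The cells depend on the unknown latent points of the seeds. A constant number of guesses for those points suffices (Lemma 4). Each round is therefore a problem over a constant alphabet, which can be solved on an expander (Lemma 3).

It remains to show that the observations cannot stay ambiguous. Let the *depth* of a position be the largest fraction of rounds in which a single value is ambiguous there. Multiplicative weights would learn such a value, so small crossing probabilities force small average depth over all $n^2$ positions (Lemma 5).

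Depth depends on the whole history, but a constant number of random rounds approximates it. For a constant number of rounds it is described by semialgebraic relations of bounded complexity, and every good expander samples such relations accurately (Lemma 2). Hence the average depth on $\Omega$ is small as well. This is why one sample serves all rounds.

The cell construction follows random sampling in computational geometry [Cla87] and regularity lemmas for semialgebraic graphs [FGL+12, CS18]. Building a dense stand-in for a sparse object by boosting comes from the dense model theorem [RTTV08, TTV09]. What we add is the alternation between the two: the current stand-in supplies the discretization with which its own next update can be computed.

## 4 Conclusion

For a fixed semialgebraic model, good expansion of $\Omega$ alone makes robust fitting tractable to arbitrary precision. Exact recovery then needs only a distance condition.

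The algorithm uses quantifier elimination and is not practical, and we report no experiments. It remains open which models admit moderate dependence on $k$, and whether Theorem 2(b) holds in nearly linear time for every model.

## 5 Appendix

Section 5.1 proves the common lemmas. Sections 5.2, 5.3 and 5.4 treat fitting, exact recovery and low rank.

A semialgebraic set, function or family is *fixed* if its defining formula is independent of $n$, $B$ and the data. Numbers such as $\delta$ and $H$ enter these formulas as parameters.

We assume that $n$ exceeds a sufficiently large constant. For bounded $n$, quantifier elimination solves the fitting problems exactly.

### 5.1 Common Lemmas

We use three standard facts.

**Fact 1** ([BPR06, vdD98])**.** Semialgebraic sets are closed under first-order definitions, and every semialgebraic family of nonempty sets has a semialgebraic choice function. For a bounded number of variables and bounded degree, quantifier elimination and cylindrical algebraic decomposition take time polynomial in the number of polynomials and their bit length. The decomposition comes with algebraic sample points of bounded degree, whose bit length is at most a constant times that of the coefficients.

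**Fact 2** ([VC71, vdD98])**.** A fixed semialgebraic family has finite VC dimension, so it cuts out $n^{O(1)}$ subsets of any $n$ points. For every $\zeta>0$, a constant number of independent draws from any finitely supported distribution estimates the probabilities of all its members with expected maximum error at most $\zeta$.

**Fact 3** (cell decomposition [CEGS91]; see [CGS20] for this form)**.** Let $g(x,z)$ be a fixed semialgebraic function with finitely many values. Say that $z$ *crosses* $X$ if $g(\cdot,z)$ is not constant on $X$. There are a constant $c$ and fixed semialgebraic families $\Theta_h(z_1,\dots,z_c)$, $h\in[c]$, with the following property. For every nonempty finite set $Z$ and every $x$, some $\Theta_h(z_1,\dots,z_c)$ with all $z_a\in Z$ contains $x$ and is crossed by no member of $Z$.

The first lemma surrounds unknown points by cells taken from short lists.

**Lemma 1.** *Fix a Boolean semialgebraic $g(x,y,w)$ and $\zeta>0$. There are constants $s,q,N$ and fixed semialgebraic families $X^\alpha(\xi,u)$ and $Y^\beta(\xi,v)$, with $\alpha,\beta\in[q]$ and $\xi\in\mathbb R^N$, such that the following holds for all points $(x^*,y^*)$ and all finitely supported $\pi_{ij}$.*

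*Draw seeds $j_1,\dots,j_s,i_1,\dots,i_s$ independently and uniformly. For every row $i$ and column $j$, independently draw*

$$u_i=(u_{ia})_{a\le s},\quad u_{ia}\sim\pi_{ij_a},\qquad v_j=(v_{aj})_{a\le s},\quad v_{aj}\sim\pi_{i_aj}.$$

*With probability at least $0.9$, there are $\xi^*$ and letters $\alpha_i^*,\beta_j^*$ such that the cells $X_i=X^{\alpha_i^*}(\xi^*,u_i)$ and $Y_j=Y^{\beta_j^*}(\xi^*,v_j)$ contain $x_i^*$ and $y_j^*$ and have crossing probability at most $\zeta$.*

*Proof.* Put $\tau=\zeta/40$. Apply Fact 3 to $g$ with $z=(y,w)$. For a fixed row $i$, the parameters $z_a=(y^*_{j_a},u_{ia})$ are independent copies of $(y_j^*,w)$, where $j$ is uniform and $w\sim\pi_{ij}$. Choose a cell $X_i\ni x_i^*$ that none of them crosses. It is specified by a letter $(h,a_1,\dots,a_c)\in[c]\times[s]^c$.

The cell of a given letter depends on at most $c$ of the $z_a$. So the probability that a fresh copy crosses it with probability above $\tau$, while none of the other $z_a$ crosses it, is at most $(1-\tau)^{s-c}$. Choose $s$ with $cs^c(1-\tau)^{s-c}\le\tau$. By a union bound, a fresh copy crosses $X_i$ with expected probability at most $2\tau$.

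The row cells belong to a fixed family $X(\theta)$ that does not depend on $s$. Write $X_i=X(\theta_i)$ and condition on all the $\theta_i$. Apply Fact 3 to the finite-valued function

$$g'(y,(\theta,w))=\{g(x,y,w):x\in X(\theta)\}.$$

For a fixed column $j$, the parameters $(\theta_{i_a},v_{aj})$ are independent copies of $(\theta_i,w)$. Take $s$ large enough for this second application too. The same argument gives a cell $Y_j\ni y_j^*$ that a fresh copy crosses with expected probability at most $2\tau$.

Suppose neither kind of crossing occurs for $(i,j,w)$. Then $g'(y_j^*,(\theta_i,w))$ is a singleton, and $g'(y,(\theta_i,w))$ is that same singleton for every $y\in Y_j$. Hence $g(\cdot,\cdot,w)$ is constant on $X_i\times Y_j$. The expected crossing probability is therefore at most $4\tau$, and Markov's inequality applies.

Finally, take $\xi^*=(y^*_{j_1},\dots,y^*_{j_s},\theta_{i_1},\dots,\theta_{i_s})$. For other $\xi$, define the cells by the same formulas. ∎

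Part (a) of the next lemma is the regularity lemma of [FGL+12]. Part (b) says that expanders sample semialgebraic relations accurately, even when the points depend on $\Omega$.

**Lemma 2.** *Fix a semialgebraic relation and $\zeta>0$. Attach arbitrary points to the rows and columns, and let $R\subseteq[n]^2$ be the set of related pairs.*

*(a) The rows and columns can be partitioned into $O(1)$ classes so that all but $\zeta n^2$ positions lie in blocks contained in $R$ or disjoint from $R$.*

*(b) If $\lambda$ is sufficiently small, then*

$$\frac1{2n}\sum_{\text{lines }v}\left|\frac{|R\cap\Omega\cap v|}{d}-\frac{|R\cap v|}{n}\right|\le\zeta .$$

*In particular, $|R\cap\Omega|/|\Omega|$ and $|R|/n^2$ differ by at most $\zeta$.*

*Proof.* For (a), apply Lemma 1 with all $\pi_{ij}$ equal to one point mass. Each cell then depends only on its letter. Group the lines by letter.

For (b), apply (a) with $\zeta/4$, obtaining at most $q$ classes on each side. There are unions of blocks $R^-\subseteq R\subseteq R^+$ with $|R^+\setminus R^-|\le\zeta n^2/4$. Assumption 2 gives

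$$|a^\top(\mathbf 1_\Omega/d-\mathbf 1\mathbf 1^\top/n)b|\le\lambda n\qquad(a,b\in[-1,1]^n).$$

So for any union of blocks, the left side of (b) is at most $q^2\lambda$. Applying this to $R^-$ and to $R^+\setminus R^-$ bounds the left side for $R$ by $\zeta/2+2q^2\lambda$. ∎

Next we treat finite alphabets. The lemma is a form of sparse weak regularity [FK99, JST21], and its singular value bound follows the local-to-global argument of [BRS11].

**Lemma 3.** *Fix $q$ and $\zeta>0$. Let $\Omega_1,\Omega_2$ satisfy Assumption 2 with sufficiently small $\lambda$. Give each $e\in\Omega_h$ a table $P_{h,e}:[q]^2\to\{0,1\}$. For letters $(\alpha,\beta)\in[q]^n\times[q]^n$, let*

$$S_h(\alpha,\beta)=\{(i,j)\in\Omega_h:P_{h,ij}(\alpha_i,\beta_j)=1\}.$$

*In time $(|\Omega_1|+|\Omega_2|)\operatorname{polylog}n$ one can list $O(1)$ assignments such that, with probability at least $0.9$, the following holds. For every assignment, some listed one has $\operatorname{loss}_\eta(S_h)$ within $\zeta$ of it, for both $h$ and all $\eta$. Each loss is normalized by the average degree of $\Omega_h$.*

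*Proof.* Fix one of the two sets, and let $W$ be its indicator matrix divided by its average degree $d$. For a fixed pair of letters, let $F$ be the matrix of table entries divided by $d$. Then $0\le F\le W$ entrywise and $\|W\|_2\le2$.

Let $u_i,v_j\in\mathbb R^t$ be the rows of the matrices of top $t$ left and right singular vectors of $F$. Put $U_i=u_iu_i^\top/\|u_i\|$ and $V_j=v_jv_j^\top/\|v_j\|$, with value zero for a zero vector. We have $t\sigma_t(F)\le\sum W_{ij}|\langle u_i,v_j\rangle|$. Cauchy–Schwarz and Assumption 2 give

$$t^2\sigma_t(F)^2\le\Big(\sum W_{ij}\|u_i\|\|v_j\|\Big)\Big(\sum W_{ij}\langle U_i,V_j\rangle\Big)\le2t\Big(\lambda t+\frac1n\Big\|\sum U_i\Big\|_F\Big\|\sum V_j\Big\|_F\Big).$$

Also $\|\sum U_i\|_F^2\le\sum_{i,i'}|\langle u_i,u_{i'}\rangle|\le n\sqrt t$, and likewise for the $V_j$. Therefore

$$\sigma_t(F)^2\le2(\lambda+t^{-1/2}).$$

Put $\kappa=\zeta/(8q^2)$. For constant $t$ and small $\lambda$, randomized subspace iteration [HMT11] finds, in the stated time, a matrix $\sum_{\ell\le t}a_\ell b_\ell^\top$ within $\kappa$ of $F$ in operator norm, with $\|a_\ell\|,\|b_\ell\|\le2$.

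In these vectors, zero the coordinates of magnitude above $Q/\sqrt n$, and round the others toward zero to multiples of $1/(Q\sqrt n)$. Each vector changes by at most $5\sqrt n/Q$ in $\ell_1$. With $Q=20t/\kappa$, the resulting matrix $\bar F$ satisfies

$$|a^\top(F-\bar F)b|\le2\kappa n\qquad(a,b\in[-1,1]^n).$$

It has entries $O(1/n)$ and is constant on the blocks of a partition into $O(1)$ classes. Take a common refinement over all $2q^2$ matrices.

For any assignment, the normalized count of $S_h$ in row $i$ is $\sum_jF^{\alpha_i\beta_j}_{ij}$, and similarly for columns. Replacing every $F$ by $\bar F$ changes these counts by at most $2\kappa q^2=\zeta/4$ in mean absolute value. It therefore changes each loss by at most $\zeta/4$.

After the replacement, the losses depend only on how many lines of each class receive each letter. Changing one letter changes them by $O(1/n)$. It suffices to enumerate these counts on a grid whose mesh is a small constant times $n$. ∎

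We can now analyze Algorithm 2. Let $P(X,Y,w)$ be a fixed first-order predicate of two cells and a value. Write

$$S_P(\mathcal C)=\{(i,j)\in\Omega:P(X_i,Y_j,M_{ij})\}.$$

**Lemma 4.** *Fix $g$, $P$ and $\zeta>0$, and let $\lambda$ be sufficiently small. Suppose each $\pi_{ij}$ is supported on $O(B)$-bit values and can be sampled in time $(B\log n)^{O(1)}$. Then Algorithm 2 runs in nearly linear time and lists $O(1)$ cell systems from a fixed semialgebraic family.*

*For any given $(x^*,y^*)$, with probability at least $1/2$ there are a system $\mathcal C^*$ from that family containing these points and a listed system $\mathcal C$ such that*

$$\operatorname{cross}_\pi(\mathcal C^*)\le\zeta,\qquad\operatorname{cross}_\pi(\mathcal C)\le\zeta,\qquad\operatorname{loss}_\eta(S_P(\mathcal C))\le\operatorname{loss}_\eta(S_P(\mathcal C^*))+\zeta .$$

*Proof.* Put $\tau=\zeta/5$. With probability at least $0.9$, Lemma 1 gives $\mathcal C^*$, specified by $(\xi^*,\alpha^*,\beta^*)$, with crossing probability at most $\tau$. Condition on the seeds and their values.

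For each $\xi$, an observed entry has a $q\times q$ table of outcomes of $P$. The entries whose tables at $\xi$ and $\xi^*$ differ are cut out by a fixed semialgebraic family on the points $(u_i,v_j,M_{ij})$. The same holds for crossing tables, on the points $(u_i,v_j,w)$.

By Fact 2, with probability at least $0.9$, every $\xi$ that has the same tables as $\xi^*$ on the samples of Step 2 has the same tables outside a set of probability $\tau$, in each of the two distributions. Step 2 computes such a $\xi$, because the pattern of $\xi^*$ is realizable. By (1), the system $(\xi,\alpha^*,\beta^*)$ has loss at most $\tau$ above that of $\mathcal C^*$. Its crossing probability is at most $2\tau$.

The probe set is independent of $\xi$. With probability at least $0.9$, it satisfies Assumption 2 and estimates the crossing probability of every letter assignment to within $\tau$. Indeed, there are $q^{2n}$ assignments, and by the Chernoff bound each estimate fails with probability $e^{-\Omega(n\log n)}$.

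Lemma 3, with accuracy $\tau$, now lists an assignment whose loss is at most $2\tau$ above that of $\mathcal C^*$ and whose probe estimate is at most $4\tau$. Its crossing probability is at most $5\tau$.

Step 2 involves $O(1)$ polynomials in $O(1)$ variables, so each $\xi$ has bounded degree and $O(B)$ bits. The remaining work consists of $O(n\log n)$ draws from $\pi$, $O(|\Omega|+n\log n)$ evaluations of fixed formulas, and Lemma 3. Assumption 2 implies $n=O(|\Omega|)$. ∎

The last common lemma defines the distributions of Algorithm 1. It nests the multiplicative weights method [LW94], one coordinate at a time. For $A\subseteq\mathbb R^D$, let $A^+=A+[-\delta,\delta]^D$.

**Lemma 5.** *Let $\Gamma,K,T$ be as in Algorithm 1. There is a rule that defines a distribution $\pi^t$ on $\Gamma^D$ from $A^1,\dots,A^{t-1}$ such that, for all sets $A^1,\dots,A^T\subseteq[-H,H]^D$,*

$$\max_w\frac1T\,\#\{t:w\in A^t\}\le2^D\Big(\zeta+\frac1T\sum_t\pi^t\big((A^t)^+\big)\Big).$$

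*If each set is described by $O(1)$ polynomials of bounded degree with $O(B)$-bit coefficients, then $\pi^t$ can be sampled in time $B^{O(1)}$.*

*Proof.* For $0\le\ell\le D$, divide the rounds into consecutive *epochs of level $\ell$*, each of length $K^{D-\ell}$. Let $A^{t,\ell}$ be $A^t$ thickened by $\delta$ in its first $\ell$ coordinates. For an epoch $E$ of level $\ell$ and $u\in\Gamma^\ell$, put

$$G_E(u)=\max_{v\in\mathbb R^{D-\ell}}\frac1{|E|}\,\#\{t\in E:(u,v)\in A^{t,\ell}\}.$$

At level $0$ this is the quantity to be bounded. At level $D$ it is the indicator of $u\in(A^t)^+$.

Let $E_1,\dots,E_K$ be the subepochs of $E$. In a round of $E_a$, given the first $\ell$ coordinates $u$, draw the next coordinate $z\in\Gamma$ with probability proportional to

$$\prod_{b<a}\big(1+G_{E_b}(u,z)\big).$$

This defines $\pi^t$. Let $m_a$ be the mean of $G_{E_a}(u,z)$ under this law. The total weight starts at $|\Gamma|$ and is multiplied by $1+m_a$ at step $a$. Since $2^x\le1+x\le e^x$ on $[0,1]$, every $z\in\Gamma$ satisfies

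$$\sum_aG_{E_a}(u,z)\le\log_2|\Gamma|+2\sum_am_a .$$

Rounding the first coordinate of a maximizer in $G_E(u)$ gives a $z$ for which the left side is at least $KG_E(u)$. Hence

$$G_E(u)\le\zeta+\frac2K\sum_am_a .$$

The law of the first $\ell$ coordinates is the same throughout $E$. We may therefore average this inequality over $u$ and $E$ and iterate over $\ell$, which proves the bound.

For sampling, a cylindrical decomposition in at most $D$ variables expresses each $z\mapsto G_{E_b}(u,z)$ as a step function with $T^{O(1)}$ pieces. Count the points of $\Gamma$ in each piece of their common refinement. Then choose a piece according to its total weight, and a uniform point of $\Gamma$ within it. ∎

### 5.2 Algorithm Refine

**Proof of Theorem 1.** Fix points $(x^*,y^*)$ attaining $\mathrm{OPT}_\eta$. A cell system containing them misses only observations that they do not fit. By Lemma 4, repetition and Hoeffding's inequality, w.h.p. every round satisfies

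$$\operatorname{cross}_{\pi^t}(\mathcal C^t)\le3\zeta,\qquad\operatorname{loss}_\eta(\text{observations missed by }\mathcal C^t)\le\mathrm{OPT}_\eta+\zeta.\tag{2}$$

Fix a run on which (2) holds, and define

$$h_{ij}=\max_w\frac1T\,\#\{t:w\in A^t_{ij}\}.$$

*Average over all positions.* Let $w\in A^t_{ij}$ and $\|w'-w\|_\infty\le\delta$. A pair that fits $w$ also $\delta$-fits $w'$. A pair that does not $2\delta$-fit $w$ does not $\delta$-fit $w'$. So $g(\cdot,\cdot,w')$ is not constant on $X^t_i\times Y^t_j$. Lemma 5 and (2) give

$$\frac1{n^2}\sum_{i,j}h_{ij}\le2^{D+2}\zeta.\tag{3}$$

*Average over $\Omega$.* For the analysis only, draw $s$ independent uniform rounds $t_1,\dots,t_s$, and put

$$\widehat h_{ij}=\max_w\frac1s\,\#\{a:w\in A^{t_a}_{ij}\}.$$

For each position, the sets $\{t:w\in A^t_{ij}\}$ are cut out by a fixed semialgebraic family on the parameters of the cells. By Jensen's inequality and Fact 2, a constant $s$ ensures

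$$h_{ij}\le\mathbb E\,\widehat h_{ij}\le h_{ij}+\zeta .$$

For every choice of rounds, $\widehat h_{ij}$ is the average over $b\in[s]$ of the indicators of $\widehat h_{ij}\ge b/s$. Each indicator is a fixed semialgebraic relation between the parameters of $(X_i^{t_a})_{a\le s}$ and those of $(Y_j^{t_a})_{a\le s}$. By Lemma 2(b), the averages of $\widehat h$ over $\Omega$ and over $[n]^2$ differ by at most $\zeta$. Taking expectations and using (3),

$$\frac1{|\Omega|}\sum_{(i,j)\in\Omega}h_{ij}\le(2^{D+2}+2)\zeta .$$

*A good round.* The value $M_{ij}$ is ambiguous in at most an $h_{ij}$ fraction of the rounds. So in some round $t$, at most a $(2^{D+2}+2)\zeta$ fraction of the observations is ambiguous. Every observation that $(x^t,y^t)$ does not $2\delta$-fit is missed or ambiguous. By (1) and (2), the loss in that round is at most

$$\mathrm{OPT}_\eta+(2^{D+2}+3)\zeta\le\mathrm{OPT}_\eta+\epsilon .$$

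*Constants and time.* We choose $\zeta$ first, then the cell families and sample sizes, and $\lambda$ last. None of them depends on $B$. There are $O(B^D)$ rounds.

In every round the cells are defined from grid values and a constant number of observations, so bit lengths do not grow. Eliminating the algebraic parameter $\xi$ describes each $A^t_{ij}$ by $O(1)$ polynomials of bounded degree with $O(B)$-bit coefficients. Lemmas 4 and 5 then give the running time. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\operatorname{loss}_0$ and accuracy $\epsilon/2$ to the relation $\|f(x,y)-w\|_\infty\le\sigma$, using the values $(M_{ij},\sigma)$. The optimum is at most $\eta$. So $\|\widehat L_{ij}-M_{ij}\|_\infty\le\sigma+2^{1-B}$ on all but an $\eta+\epsilon/2$ fraction of $\Omega$.

It follows that $\|\widehat L_{ij}-L^*_{ij}\|_\infty>2\sigma+2^{1-B}$ on at most a $2\eta+\epsilon/2$ fraction of $\Omega$. This inequality is a fixed semialgebraic relation between $(\widehat x_i,x_i^*)$ and $(\widehat y_j,y_j^*)$. Lemma 2(b) finishes the proof. ∎

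### 5.3 Exact Recovery

Assumption 3 concerns exact agreement, so we first remove the tolerance from Theorem 1.

**Lemma 6.** *Under Assumptions 1 and 2, let $L^*\in\mathcal M_f$ have $B$-bit entries. In nearly linear time one can find $\widehat L\in\mathcal M_f$ such that w.h.p.*

$$\operatorname{loss}_\eta\{e\in\Omega:\widehat L_e\ne M_e\}\le\operatorname{loss}_\eta\{e\in\Omega:L^*_e\ne M_e\}+\epsilon .$$

*Proof.* Put $\tau=\epsilon/4$ and $\delta_0=2^{-2B-2}$. Say that a matrix *explains* an observation if it is within $\delta_0$ of it.

Apply Theorem 1 repeatedly, with $\operatorname{loss}_0$, accuracy $\tau$ and $2B+2$ bits. In each run, mark the observations already explained as impossible to fit, using an extra coordinate of the value. Stop after the first run that explains fewer than $\tau|\Omega|$ new observations.

This produces at most $J=\lceil1/\tau\rceil+1$ matrices $L^a\in\mathcal M_f$. By the guarantee for the last run, at most $2\tau|\Omega|$ uncorrupted observations remain unexplained.

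Round each coordinate of $L^a_{ij}$ to the unique $B$-bit rational within $\delta_0$, using continued fractions, or to $0$ if there is none. Let $\pi_{ij}$ be uniform on these rounded values. Apply Lemma 4 to the latent points of $L^*$, with

$$g=\mathbf 1[f(x,y)=w],\qquad P(X,Y,w)=\big[f(X\times Y)\ne\{w\}\big],\qquad\zeta=\frac{\tau}{J+2}.$$

Let $R$ be the set of positions at which some $L^a_{ij}$ is within $\delta_0$ of $L^*_{ij}$ and $f$ is not constant on the cells of $\mathcal C^*$. At such a position, $\pi_{ij}$ gives mass at least $1/J$ to $L^*_{ij}$, and $g(\cdot,\cdot,L^*_{ij})$ is not constant on the cells. Hence $|R|\le J\zeta n^2$. The set $R$ is given by a fixed semialgebraic relation, so Lemma 2(b) gives $|R\cap\Omega|\le(J+1)\zeta|\Omega|$.

Every member of $S_P(\mathcal C^*)$ is corrupted, unexplained, or in $R$. By (1), the loss of $S_P(\mathcal C)$ exceeds that of the corrupted set by at most $2\tau+(J+2)\zeta\le\epsilon$. Any points chosen from $\mathcal C$ fit the observations outside $S_P(\mathcal C)$ exactly. Repeat Lemma 4 $O(\log n)$ times and keep the best result. ∎

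**Proof of Theorem 2(a).** Put $\eta=\rho/2-\epsilon$ and $\zeta=\gamma\epsilon/2$. The corrupted observations have zero $\operatorname{loss}_\eta$. Lemma 6 gives an $\widehat L$ whose disagreements with $M$ have loss at most $\zeta$.

Let $R=\{(i,j):\widehat L_{ij}\ne L^*_{ij}\}$. Then $\operatorname{loss}_{2\eta}(R\cap\Omega)\le\zeta$, and Lemma 2(b) gives

$$\frac1{2n}\sum_v\Big(\frac{|R\cap v|}{n}-2\eta\Big)_+\le2\zeta .$$

So at most $2\zeta n/\epsilon=\gamma n$ lines contain more than $\rho n$ members of $R$. Delete them and apply Assumption 3. ∎

**Proof of Theorem 2(b).** Put $\eta=\rho/2-\epsilon$. Split the sample into three independent Bernoulli samples, each with a third of the original rate. To do so, thin it to the rate of their union, and give each retained entry its membership pattern conditioned on being nonempty. Let $d_0$ be the expected degree of each sample.

By Fact 2, there is a constant $s$ such that $s$ random rows $i_1,\dots,i_s$ have the following property with probability at least $0.9$. If $f(x^*_{i_a},y)=L^*_{i_aj}$ for all $a$, then $f(x_i^*,y)=L^*_{ij}$ for all but $\epsilon n$ rows $i$. Replacing $y_j^*$ by $y$ and applying Assumption 3 strengthens this to

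$$f(x^*_{i_a},y)=L^*_{i_aj}\ \text{ for all }a\quad\Longrightarrow\quad f(x_i^*,y)=L^*_{ij}\ \text{ for all }i.\tag{4}$$

The same holds with rows and columns exchanged.

Set $\gamma_2=\min\{\gamma,\epsilon/4,1/(100s)\}$ and $\gamma_1=\epsilon\gamma_2$. By the Chernoff bound, part (a) applies w.h.p. to the first sample, with slack $\epsilon/2$ and margin $\gamma_1$. It gives an $\widehat L$ equal to $L^*$ outside $\gamma_1n$ lines, which we call bad.

*Repairing the rows.* Draw $s$ random rows. With probability at least $0.89$, none is bad and (4) holds. For $\xi=(\xi_1,\dots,\xi_s)$, use a semialgebraic choice function to select $y_j(\xi)$ satisfying

$$f(\xi_a,y_j(\xi))=\widehat L_{i_aj}\qquad(a\le s),$$

and put $y_j(\xi)=0$ if there is no solution. Search for $\xi,x_1,\dots,x_n$ such that $L'_{ij}=f(x_i,y_j(\xi))$

1. disagrees with at most $(\eta+\epsilon/2)d_0$ entries of the second sample in every row, and
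2. disagrees with $\widehat L$ in at most $\gamma_1n^2$ positions.

For each row $i$, there are $n^{O(1)}$ sets of the form $\{j:f(x,y_j(\xi))\ne M_{ij}\}$, and they are independent of the second sample. So w.h.p. the sampled count of each such set, divided by $d_0$, is within $\epsilon/4$ of its density.

The search has a solution. By (4), taking $\xi_a=x^*_{i_a}$ and $x_i=x_i^*$ reproduces $L^*$ on every column that is not bad, and this satisfies both conditions.

Any solution differs from $L^*$ in at most $(2\eta+3\epsilon/4)n\le\rho n$ entries of every row, and in at most $2\gamma_1n^2$ positions in total. Hence at most $2\gamma_1n/\rho\le\gamma_2n$ columns have more than $\rho n$ errors. By Assumption 3, $L'=L^*$ outside these columns.

The search takes polynomial time. Compute a cylindrical decomposition in the variables $(\xi,x)$, adapted to the $O(n^2)$ conditions that $f(x,y_j(\xi))$ equals $\widehat L_{ij}$ or an observed $M_{ij}$. Above each sample point $\xi$, treat the rows separately, minimizing the disagreement with $\widehat L$ subject to condition 1.

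*Repairing the columns.* Repeat the construction with rows and columns exchanged, using $L'$ and the third sample. Replace condition 2 by the requirement that at least $(1-\gamma_2)n$ columns coincide with those of $L'$.

With probability at least $0.89$, the seed columns are entirely correct and satisfy the analogue of (4). Then $L^*$ is a solution. Any solution differs from $L^*$ in at most $\rho n$ entries of every column, and in at most $2\gamma_2n\le\rho n$ entries of every row. By Assumption 3 it equals $L^*$.

Both seed choices succeed with probability above $3/4$. Repeat the two repairs with $O(\log n)$ independent seed choices and return the majority result. For large $C$, the sampling estimates hold w.h.p. in all repetitions. ∎

### 5.4 Low-rank Matrices

**Proof of Corollary 2.**

*Running time.* We simplify the two repairs. Let $\widehat L=\widehat U\widehat V^\top$ agree with $L^*$ on $I\times J$, where at most $\gamma_1n$ lines are missing. This submatrix has rank $r$, since otherwise changing one of its entries would contradict Assumption 3. So the columns of $\widehat V_J$ span the row space of $L^*_{[n],J}$.

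For each row $i$, choose $x_i$ so that $\widehat Vx_i$ has the fewest disagreements with the second sample. By the sampling estimate above, it differs from row $i$ of $L^*$ in at most $\rho n$ entries. Substituting it for that row of $L^*_{[n],J}$ keeps the rank at most $r$. By Assumption 3, it is therefore correct on $J$.

The matrix with rows $x_i$ now spans the column space of $L^*$. Fit each column to the third sample in the same way. Each fit examines an arrangement of $O(\log n)$ hyperplanes in $\mathbb R^r$ and takes time $(B\log n)^{O(1)}$.

*Part (i).* We verify Assumption 3 with $\rho=1/2-\epsilon$ and $\gamma=\epsilon$. Write $L^*=UV^\top$ and $L'=U'V'^\top$, with $r$ columns in each factor. By general position, any $r$ rows of $U$, or of $V$, are independent. Work in a submatrix that misses at most $\epsilon n$ lines and has at most $\rho n$ disagreements per line.

Apply Lemma 2(a), with $\zeta=\epsilon/64$, to the relation $L'_{ij}=L^*_{ij}$, and restrict the classes to this submatrix. Call a block *solid* if it has at least $r$ rows and $r$ columns and the two matrices agree on it. For large $n$, all but $2\zeta n^2$ agreeing positions lie in solid blocks.

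On a solid block $I\times J$, both factorizations have rank $r$. Hence $U'_I=U_IG$ and $V'_J=V_JG^{-\top}$ for an invertible $G$, and either equation determines $G$. So solid blocks that share a class have the same $G$.

Call a row *typical* if at most $\epsilon n/4$ of its agreeing positions lie outside solid blocks. At most $n/8$ rows are not typical. Since $2(\rho+\epsilon/4)<1-\epsilon$, any two typical rows have a column that meets both in solid blocks. All typical rows therefore have the same $G$.

In every line, the two matrices agree at $n/2$ or more positions. In each column, at least $r$ of these lie in typical rows, which forces $V'_j=V_jG^{-\top}$. Each row then satisfies $U'_i=U_iG$ by the same reasoning. So $L'=L^*$ on the submatrix.

*Part (ii).* Take $\rho=1/(2\mu^2r)-\epsilon$ and $\gamma=\epsilon$, where we may assume $\epsilon\le1/(4\mu^2r)$. The orthogonal projector onto a subspace of the row or column space of $L^*$ has diagonal entries at most $\mu^2r/n$. Taking its trace shows that a subspace of dimension $t$ is supported on at least $tn/(\mu^2r)$ coordinates.

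Delete at most $\epsilon n$ lines, leaving a matrix $Z$. Then $Z$ has rank $r$, and every subspace of dimension $t\ge1$ of its row or column space is supported on more than $2t\rho n$ coordinates.

Let $E\ne0$ have rank $e$ and at most $\rho n$ nonzero entries per line. Its column space is spanned by $e$ of its columns, so it is supported on at most $e\rho n$ coordinates. It therefore meets the column space of $Z$ in dimension $t_1<e/2$. Likewise, the row spaces meet in dimension $t_2<e/2$. Sylvester's inequality, applied to the concatenated rank factorizations of $Z$ and $E$, gives

$$\operatorname{rank}(Z+E)\ge r+e-t_1-t_2>r .$$

So Assumption 3 holds. In both parts, apply Theorem 2(b) with slack $\epsilon/2$. ∎
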